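\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tau}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Filtered LiMIIRL: Globally Near-Optimal Warm Starts for\\ Multiple-Intent Inverse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple-Intent Inverse Reinforcement Learning (MI-IRL) fits several reward functions to unlabelled demonstrations, usually by expectation maximization (EM). Snoswell, Singh and Ye proved that if the rewards are initialized at the feature means of a clustering with error $\delta$, then one E-step changes the responsibilities by at most $2\delta$ plus a margin term. They left open the maximum likelihood (MLE) initialization and behaviour models other than maximum entropy.

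Under weaker assumptions, we remove the clustering error from their bound and make the margin term arbitrarily small. We also bound the distance to the \emph{global} maximum of the likelihood and the size of every later EM step. For any behaviour model with $m$ parameters and a Lipschitz log-likelihood, a filtered MLE initialization recovers $K$ experts from $N$ demonstrations with squared Hellinger error $\tilde O(\alpha+\kappa+Km/N)$, and its likelihood gap has the same order. Here $\alpha$ is the fraction of atypical demonstrations and $\kappa$ is the misfit of the model. The recovery rate is optimal up to a logarithm. A variant needs no separation in feature space, at a cost of $\tilde O(Km\delta)$.

Finally, we determine the worst-case error of the original, unconstrained MLE initialization. Even with perfect clusters, it decays only logarithmically in the scaled margin.
\end{abstract}

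\section{Introduction}

Inverse Reinforcement Learning (IRL) explains observed behaviour by a reward function. A single reward is often too little: a log of taxi trips, for instance, mixes drivers who save time with drivers who save distance, and does not record which is which. The standard parametric treatment of this multiple-intent problem fits a mixture of IRL models by EM \cite{babes}, and the result depends heavily on the starting point.

The LiMIIRL algorithm of Snoswell, Singh and Ye \cite{limiirl} clusters the demonstrations in feature space and initializes each reward at the mean or the MLE of one cluster. Their main theorem is, to our knowledge, still the strongest guarantee for this warm start. It covers only the mean initialization of the maximum entropy (MaxEnt) model, and its bound never falls below twice the clustering error. It also measures only one E-step, so it does not say whether the ensemble has high likelihood or resembles the experts.

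We address these points by inserting a majority filter between clustering and fitting. Theorem~\ref{thm:geo} strengthens the theorem of \cite{limiirl} under a subset of its hypotheses, for arbitrary data. It also covers the norm-constrained MLE and bounds the gap to the global optimum. Theorem~\ref{thm:stat} treats general behaviour models and recovers the experts at a near-minimax rate, from any clustering whose clusters have correct majorities. Theorem~\ref{thm:nosep} dispenses with separation in feature space.

We also settle the suggestion in \cite{limiirl} that a large scaled margin makes the unconstrained MLE initialization work well. With $\sigma$ the inverse scaled margin, its worst-case error in a problem of fixed size has order $1/\log(1/\sigma)$ (Theorem~\ref{thm:plain}). A norm constraint improves this to $O(\sigma\log(1/\sigma))$.

Section~\ref{sec:bg} fixes notation. Section~\ref{sec:alg} gives the algorithm and its analysis, Section~\ref{sec:limits} gives lower bounds, and Section~\ref{sec:rel} discusses earlier work.

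\section{Background}\label{sec:bg}

Let $\Tau$ be the finite set of feasible complete trajectories of a Markov Decision Process (MDP). A trajectory has features $\phi(\tau)$ and a weight $q(\tau)>0$, the product of its starting and transition probabilities. Write $Q(A)=\sum_{\tau\in A}q(\tau)$. Expert $k\in[K]$ is a distribution $\pi_k$ on a set $\Tau_k\subseteq\Tau$, with mixture weight $\rho_k^*$. We observe $\tau_1,\dots,\tau_N$, but not the experts $z_1,\dots,z_N$ that produced them. Throughout, $K,N\ge2$ and the sets $\Tau_k$ are disjoint.\footnote{The proof in \cite{limiirl} also uses this, in the weaker form that a typical trajectory of one expert lies in no other $\Tau_j$. The weaker form suffices for our Theorem~\ref{thm:geo}, if a demonstration accepted by several filters is placed in any one of them. Overlapping mixtures are discussed after Theorem~\ref{thm:stat}.}

A behaviour model is a family of positive distributions $p(\tau\mid\theta)$ with $\theta\in\Omega\subseteq\mathbb R^m$. In the MaxEnt model \cite{ziebart}, $p(\tau\mid\theta)=q(\tau)e^{\theta^\top\phi(\tau)}/Z(\theta)$. An ensemble $\Theta=(\rho_{1:K},\theta_{1:K})$ defines a joint distribution $p_\Theta(\tau,k)=\rho_kp(\tau\mid\theta_k)$, with trajectory marginal $\bar p_\Theta$. The true joint distribution is $P(\tau,k)=\rho_k^*\pi_k(\tau)$, with marginal $\bar P$. The Hellinger distance $h$ is given by $h^2(P,p)=1-\sum\sqrt{Pp}$.

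Given a set $S\subseteq[N]$ of training indices, EM iterates
\[
u_{ik}^{(t+1)}=\frac{p_{\Theta^{(t)}}(\tau_i,k)}{\bar p_{\Theta^{(t)}}(\tau_i)},
\qquad
\Theta^{(t+1)}\in\argmax_\Theta\sum_{i\in S}\sum_k u_{ik}^{(t+1)}\log p_\Theta(\tau_i,k).
\]
A warm start supplies $\Theta^{(0)}$ and labels $c_i$, and we set $u^{(0)}_{ik}=\mathbb I(c_i=k)$. Following \cite{limiirl}, $\Theta^{(t)}$ is \emph{$\epsilon$-optimal} if
\[
\epsilon_t\triangleq\frac1N\sum_{i=1}^N\sum_k\bigl|u_{ik}^{(t+1)}-u_{ik}^{(t)}\bigr|\le\epsilon .
\]
This sum includes the demonstrations outside $S$.

\section{The Filtered LiMIIRL Algorithm}\label{sec:alg}

The algorithm takes radii $r_1,\dots,r_K$ and has three steps. First, any clustering method partitions the demonstrations into $C_1,\dots,C_K$. Second, each cluster votes on every demonstration:
\[
S_k=\bigl\{i\in[N]:\ \norm{\phi(\tau_i)-\phi(\tau)}\le2r_k\text{ for more than half of the }\tau\in C_k\bigr\}.
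\]
Members of $S_k$ receive the label $c_i=k$, and EM is trained on $S=\bigcup_kS_k$. The other demonstrations keep their cluster labels. Third, we set $\rho^{(0)}_k=|S_k|/|S|$ and use the \emph{MLE} or the \emph{prototype} initialization,
\[
\theta^{(0)}_{k,\mathrm{MLE}}\in\argmax_{\theta\in\Omega}\sum_{i\in S_k}\log p(\tau_i\mid\theta),
\qquad
\theta^{(0)}_{k,\mathrm{Proto}}=\lambda w_k .
\]
Here $\lambda>0$ is a scale and $w_k$ is chosen by a tournament. Say that $\tau$ beats $\tau'$ if $\phi(\tau'')^\top(\phi(\tau)-\phi(\tau'))>0$ for more than half of the $\tau''\in C_k$. Then $w_k$ is the feature vector of a member of $C_k$ that beats the most members of $C_k$. The MLE version costs $O(N^2)$ distance evaluations and $K$ single-intent IRL problems, which are convex in the MaxEnt model when $\Omega$ is convex.

\subsection{Theoretical Analysis}

As in \cite{limiirl}, each $\Tau_k$ is divided into typical trajectories $\Tau_k^+$ and atypical trajectories $\Tau_k^-$. Let $\alpha$ be the fraction of demonstrations that are atypical. Let $\delta$ be the largest fraction of any $C_k$ that lies outside $\Tau_k^+$. Then $\alpha\le\delta$, and only $\delta$ depends on the clustering.

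\begin{assume}[Correct majorities]\label{a:maj}
$\delta<1/2$.
\end{assume}

\begin{assume}[Feature gap]\label{a:gap}
For each $k$ and $\tau\in\Tau_k^+$, the distance $\norm{\phi(\tau)-\phi(\tau')}$ is at most $2r_k$ if $\tau'\in\Tau_k^+$, and exceeds $2r_k$ if $\tau'\notin\Tau_k$.
\end{assume}

\begin{assume}[Margins]\label{a:margin}
Each $\phi(\Tau_k^+)$ has diameter at most $2r_k$. There are $d,\gamma>0$ such that, for all $k$ and $\tau,\tau_a\in\Tau_k^+$, we have $2r_k\norm{\phi(\tau)}<d$ and
\[
\phi(\tau)^\top(\phi(\tau_a)-\phi(\tau_b))\ge
\begin{cases}d&\text{if }\tau_b\notin\Tau_k,\\ \gamma&\text{if }\tau_b\in\Tau_k^-.\end{cases}
\]
We take $\gamma=\infty$ if there are no atypical trajectories.
\end{assume}

Assumption~\ref{a:margin} implies Assumption~\ref{a:gap} by the Cauchy--Schwarz inequality. The hypotheses of \cite{limiirl} consist of Assumptions~\ref{a:maj} and~\ref{a:margin}, a bound on $Q(\Tau_k^-)$, and further margin conditions along the feature vectors of all atypical and misclustered trajectories. Under these, their Theorem~1 states that the cluster means $\theta_k^{(0)}=\Phi_k$ satisfy
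\begin{equation}\label{eq:old}
\epsilon_0\le2\delta+(1-\delta)\frac{2(K-1)}{\beta+K-1},
\end{equation}
where $\beta$ is governed by the factors $e^{(1-2\delta)d-2r_k\norm{\Phi_k}}$.

We begin with two observations (proofs are in the appendix). The first is that voting undoes the errors of the clustering.

\begin{lemma}\label{lem:filter}
Under Assumptions~\ref{a:maj} and~\ref{a:gap}, $S_k$ contains every $i$ with $\tau_i\in\Tau_k^+$, so $|S|\ge(1-\alpha)N$. If $i\in S_k$, then $\tau_i\in\Tau_k$ and $\phi(\tau_i)$ is within $4r_k$ of every point of $\phi(\Tau_k^+)$. If Assumption~\ref{a:margin} also holds, then $w_k\in\phi(\Tau_k^+)$.
\end{lemma}

The second is that a single number controls the whole EM run. Define the log-likelihood, the labelled log-likelihood, and the \emph{gap} of a warm start by
\[
\ell(\Theta)=\frac1N\sum_{i\in S}\log\bar p_\Theta(\tau_i),\qquad
F(\Theta)=\frac1N\sum_{i\in S}\log p_\Theta(\tau_i,c_i),\qquad
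G=\sup_\Theta\ell(\Theta)-F(\Theta^{(0)}).
\]
The MLE initialization maximizes $F$, so it has the smallest gap for the given labels.

\begin{lemma}\label{lem:gap}
If $|S|\ge(1-\alpha)N$, then $\epsilon_0\le2\alpha+2G$, and for all $t\ge0$,
\[
\ell(\Theta^{(t)})\ge\sup_\Theta\ell(\Theta)-G,\qquad
\epsilon_t\le2\alpha+\sqrt{2G},\qquad
\frac1N\sum_{i\in S}\bigl(1-u^{(t)}_{ic_i}\bigr)\le tG .
\]
\end{lemma}

Our first theorem makes no assumption on how the data were sampled.

\begin{thm}\label{thm:geo}
Consider the MaxEnt model with $\Omega=\{\norm\theta\le B\}$, under Assumptions~\ref{a:maj} and~\ref{a:margin}. For $0<\lambda\le B/\max_k\norm{w_k}$, put
\[
\eta_k=\frac{Q(\Tau_k^-)e^{-\lambda\gamma}+Q(\Tau\setminus\Tau_k)e^{-\lambda d}}{Q(\Tau_k^+)},\qquad
\beta_\lambda=\min_{j\ne k}\frac{\rho_k^{(0)}Q(\Tau_j^+)}{\rho_j^{(0)}Q(\Tau_k^+)}\cdot\frac{e^{\lambda(d-2r_k\norm{w_k})}}{1+\eta_k}.
\]
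\begin{enumerate}[(a)]
\item The prototype initialization has $\epsilon_0\le2\alpha+(1-\alpha)\dfrac{2(K-1)}{\beta_\lambda+K-1}$.
\item The prototype and MLE initializations both have $G\le\max_k(8Br_k+\eta_k)$.
\end{enumerate}
\end{thm}

Part (a) improves both terms of \eqref{eq:old}. The floor $2\delta$ becomes $2\alpha$. The exponent $d-2r_k\norm{w_k}$ is always positive, so when $\theta$ is unconstrained, as in \cite{limiirl}, the second term can be made arbitrarily small on every instance. If the radii are unknown, we can skip the filter and use the clusters $C_k$ themselves. The same proof then gives (a) with $\delta$ in place of $\alpha$.

Part (b) is a global guarantee, and it calls for a moderate $B$. Let $\nu$ be the largest norm of a typical feature vector, and define the \emph{inverse scaled margin} and a mass ratio by
\[
\sigma=\frac{2\nu\max_kr_k}{\min(d,\gamma)},\qquad \chi=\frac{Q(\Tau)}{\min_kQ(\Tau_k^+)} .
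\]
If $0<\sigma<1$, then taking $\lambda=\log(\chi/\sigma)/\min(d,\gamma)$ and $B=\lambda\nu$ gives
\begin{equation}\label{eq:rate}
G\le4\sigma\log(\chi/\sigma)+\sigma .
\end{equation}

When the clusters are wide or $B$ is large, geometry alone cannot control the MLE (see Section~\ref{sec:limits}). The relevant quantity is then the \emph{misfit} of the model,
\[
\kappa=\sum_k\rho_k^*\min_{\theta\in\Omega}\KL\bigl(\pi_k\,\|\,p(\cdot\mid\theta)\bigr).
\]

\begin{assume}[Sampling and regularity]\label{a:reg}
The pairs $(\tau_i,z_i)$ are i.i.d.\ from $P$. The set $\Omega$ is compact and lies in a ball of radius $B$, and each map $\theta\mapsto\log p(\tau\mid\theta)$ is $R$-Lipschitz.
\end{assume}

The MaxEnt model satisfies this with $R=2\max_\tau\norm{\phi(\tau)}$. Boltzmann policies, maximum causal entropy policies and Lipschitz nonlinear rewards are also covered. The constants enter only through the logarithms in
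\[
H_N=Km\log(1+2BRN^2)+K\log(1+KN^2)+2 .
\]

\begin{thm}\label{thm:stat}
Under Assumptions~\ref{a:gap} and~\ref{a:reg}, there is a random variable $\xi\ge4\alpha$, depending only on the demonstrations, with
\[
\E\xi\le4\,\E\alpha+2\kappa+4H_N/N,
\]
such that the following hold for the MLE initialization from every clustering that satisfies Assumption~\ref{a:maj}.
\begin{enumerate}[(a)]
\item $G\le\xi$. In particular, the warm start is $3\xi$-optimal and is within $\xi$ of the global maximum of $\ell$.
\item $h^2(P,p_{\Theta^{(0)}})\le\xi/2$.
\item Suppose also that no $\theta\in\Omega$ gives probability more than $\omega$ to two different sets $\Tau_k$, and that $\sqrt\xi+\sqrt\omega<\min_k\sqrt{\rho_k^*}$. Then every EM iterate satisfies $h^2(P,p_{\Theta^{(t)}})\le\xi+2K\omega$, up to reordering its components.
\end{enumerate}
\end{thm}

These bounds do not involve $\delta$, the size of the margins, the masses $Q(\Tau_k)$, or the curvature of the likelihood. Part (b) concerns the joint distribution, so it recovers the individual experts. It implies $\sum_k\rho_k^*\,\mathrm{TV}(\pi_k,p(\cdot\mid\theta^{(0)}_k))\le2\sqrt\xi$, which bounds the average error in expected return for any rewards with returns in $[0,1]$.

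The theorem also applies to data from a mixture $\bar p_{\Theta^*}$ with overlapping components. Label each trajectory by its most probable component, and let $\pi_k$ be the conditional law given label $k$. The chain rule then gives $\kappa\le\E[-\log\max_kp_{\Theta^*}(k\mid\tau)]$, which is at most the conditional entropy of the intent given the trajectory.

Without a feature gap the filter is unavailable, but we can vote among fitted ensembles. Given $\delta_0\in[1/N,1/16]$, put $b=\lfloor1/(8\delta_0)\rfloor$ and cut the first $Jb$ demonstrations into $J=\lfloor N/b\rfloor$ consecutive batches. Let $\Theta_j$ maximize the labelled likelihood of batch $j$ under the cluster labels, with a fixed tie-breaking rule. Let $e_j$ be the value of $\epsilon_0$ for $\Theta_j$ and the cluster labels. Let $s_j$ be the least number such that $h^2(p_{\Theta_j},p_{\Theta_{j'}})\le s_j$ for more than half of the $j'\in[J]$. The \emph{batched} initialization is a $\Theta_j$ that minimizes $e_j+s_j$. In the MaxEnt model these distances need only partition functions, since $\sum_\tau\sqrt{p(\tau\mid\theta)p(\tau\mid\theta')}=Z(\frac{\theta+\theta'}2)/\sqrt{Z(\theta)Z(\theta')}$.

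\begin{thm}\label{thm:nosep}
Suppose only Assumption~\ref{a:reg}. With probability at least $1-2e^{-J/32}$, for every clustering that mislabels at most $\delta_0N$ demonstrations, the batched initialization satisfies
\[
\epsilon_0+h^2(P,p_{\Theta^{(0)}})\le C(\kappa+\delta_0H_b),
\]
where $C$ is an absolute constant.
\end{thm}

\section{Limits of Warm Starts}\label{sec:limits}

\paragraph{The unconstrained MLE converges only logarithmically.}
Consider the original MLE initialization of \cite{limiirl}: the MaxEnt model, with $\Omega=\mathbb R^m$ and no filter. We use the following standard facts about exponential families with finite support \cite[Ch.~9]{bn}. The likelihood has a unique maximizer in the closure of the family. It is the member whose expected features equal the (weighted) sample mean, and it depends continuously on that mean. It is proportional to $qe^{\theta^\top\phi}$, for some $\theta$, on the smallest face of $\operatorname{conv}\phi(\Tau)$ containing the mean, and is zero elsewhere.

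Let $\Lambda=\log(Q(\Tau)/\min_\tau q(\tau))$. Let $D$ be the maximum of $\phi(\tau)^\top(\phi(\tau')-\phi(\tau''))$ over typical $\tau$ and arbitrary $\tau',\tau''$.

\begin{thm}\label{thm:plain}
\begin{enumerate}[(a)]
\item Under Assumptions~\ref{a:maj} and~\ref{a:margin}, if $s=\sigma+\delta D/d\in(0,1)$, the original MLE initialization has
\[
\epsilon_0\le2\delta+\frac{2(1+\log K+\Lambda)}{\log(1/s)} .
\]
\item For every integer $n\ge2$ and every $r\in(0,1/4]$, there is an instance satisfying all the hypotheses of \cite{limiirl}, with $K=m=2$, $\delta=0$, $\Lambda=\log(n+4)$ and $\sigma\in[r,2r]$, on which it has
\[
\epsilon_0\ge\min\Bigl\{\frac1{16},\ \frac{\log n}{8\log(6/r)}\Bigr\}.
\]
\item Multiply the features of that instance by $A\to\infty$. Then the mean initialization has $\epsilon_0\to0$, while $\liminf\epsilon_1$ is at least the lower bound in (b).
\end{enumerate}
\end{thm}

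For two perfectly clustered intents, the worst case is therefore $\Theta(\min\{1,\Lambda/\log(1/\sigma)\})$. No scaled margin suffices uniformly over MDPs, and a small error can require a scaled margin exponential in $\Lambda$. Since $\log\chi\le\Lambda$, the bound \eqref{eq:rate} needs a scaled margin only about linear in $\Lambda$. Part (c) shows why it matters to bound later steps: the right side of \eqref{eq:old} can vanish even though the next EM step is large.

\paragraph{The filter is needed.}
Take a one-step MDP with $q\equiv1$ and a scalar feature. One action has feature $1$, one has feature $-1$, and $n$ have feature $1-2\delta$. Two equally likely experts always take the first and the second action, respectively. Then $r_k=\alpha=0$, and $\kappa\le1/N$ for $B=\delta^{-1}\log(nN)$. Suppose a fraction $\delta$ of $C_1$ comes from the second expert. Feature matching gives the unfiltered MLE $\theta_1=\frac12\log\frac{1-\delta}\delta$, whatever the value of $n$. The fitted probability of the first expert's only trajectory thus tends to zero as $n\to\infty$, however small $\delta>0$ is.

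\paragraph{The recovery rate is optimal.}
Each term in Theorem~\ref{thm:stat}(b) is necessary, up to the logarithm.

\begin{proposition}\label{prop:lower}
There is an absolute constant $c>0$ with the following property. For every estimator that returns a MaxEnt ensemble, there are instances satisfying Assumptions~\ref{a:margin} and~\ref{a:reg}, with every typical demonstration correctly clustered, on which its risk $\E h^2(P,p_{\hat\Theta})$ is at least:
\begin{enumerate}[(a)]
\item $cKm/N$, for any $m\ge4$ and $N\ge Km$, where $\alpha=0$, $\kappa\le3/N$ and $BR$ is polynomial in $N$;
\item $a/4$, for any $a\in(0,1/4]$, where $\E\alpha=a$, $\kappa\le1/N$, $K=m=2$ and $BR=O(\log(N/a))$;
\item $a/10$, for any $a\in(0,1]$ and any $N$, where $\kappa\le a$, $\alpha=0$, $K=2$ and $m=1$.
\end{enumerate}
\end{proposition}

\section{Related Work}\label{sec:rel}

\paragraph{Multiple-intent IRL.}
The EM formulation is due to Babe\c{s}-Vroman et al.\ \cite{babes}, and there are non-parametric \cite{choi} and model-free \cite{ramponi} alternatives. The clustering warm start, the division into typical and atypical trajectories, and $\epsilon$-optimality all come from \cite{limiirl}. Our proof of Theorem~\ref{thm:geo}(a) follows their likelihood-ratio calculation. More recently, Zhu, Fang and Zheng \cite{trail} proved identifiability of reward--temperature mixtures from long trajectories and proposed a multi-start initializer. Schlaginhaufen and Kamgarpour \cite{fast} obtained $O(1/N)$ rates for a single intent.

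\paragraph{Initialization of mixture models.}
Local convergence of EM is understood under curvature conditions \cite{bwy} and for separated Gaussians \cite{kwon}. The closest result for exponential families is Theorem~6 of Dreveton et al.\ \cite{dreveton}. It attains the optimal Chernoff exponent for misclustering, which we do not claim. However, it needs independent coordinates, curvature of constant order, and an initial error that is small relative to the inverse of the largest distance between centres. Trajectory features need not meet these conditions. Sood and Shah \cite{sood} treat two-component pairwise models whose label sequence lies in a known class of subexponential size. The sensitivity of cluster means to mislabelled points is known for Lloyd's algorithm \cite{luzhou}, and trimmed means address it in location mixtures \cite{jana}.

\paragraph{Techniques.}
The filter is a form of the majority and median corrections of Balcan, Blum and Gupta \cite{bbg}, and the tournament is Copeland's rule. Lemma~\ref{lem:gap} builds on the free energy of Neal and Hinton \cite{neal}. Lemma~\ref{lem:dev} adapts the bracketing analysis of maximum likelihood \cite{vdg,wong} so that it holds for all subsets of the sample. The vote among batches is the metric median of Nemirovski and Yudin \cite{ny}.

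\section{Conclusion}

A majority filter followed by one MLE per cluster gives a warm start that is nearly stationary and near the global optimum. When the model fits the experts, it also recovers them at a near-minimax rate. The unmodified MLE initialization has only a logarithmic worst-case guarantee.

Some limitations remain. The filter takes the radii as input, and our likelihood statements concern the retained demonstrations, which are all of them when $\alpha=0$. Recovery is stated for trajectory distributions, since reward parameters need not be identifiable. We do not know whether an efficient algorithm can avoid the factor $Km$ multiplying $\delta_0$ in Theorem~\ref{thm:nosep}.

\appendix
\section{Theoretical Analysis: an Additional Lemma and Proofs}

The retained set depends on the data, so we need a likelihood inequality that holds for all subsets at once.

\begin{lemma}\label{lem:dev}
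Under Assumption~\ref{a:reg}, there is a function $W$ of the sample with $\E W+1\le H_N$ such that, for all $\Theta$ and all $S\subseteq[N]$, both
\[
\frac1N\sum_{i\in S}\log\frac{p_\Theta(\tau_i,z_i)}{P(\tau_i,z_i)}+2h^2(P,p_\Theta)
\qquad\text{and}\qquad
\frac1N\sum_{i\in S}\log\frac{\bar p_\Theta(\tau_i)}{\bar P(\tau_i)}+2h^2(\bar P,\bar p_\Theta)
\]
are at most $4(W+1)/N+3(1-|S|/N)$.
\end{lemma}

\begin{proof}
Take a $1/(RN^2)$-net of $\Omega$, contained in $\Omega$, with at most $(1+2BRN^2)^m$ points. Given $\Theta$, move each $\theta_k$ to a nearest net point $\theta_k'$, and round each $\rho_k$ up to a multiple $\rho_k'$ of $1/(KN^2)$. Then
\[
f(\tau,k)=e^{1/N^2}\rho_k'\,p(\tau\mid\theta_k')
\]
satisfies $f\ge p_\Theta$ and has total mass at most $e^{2/N^2}\le1+4/N^2$. At most $M=e^{H_N-2}$ functions $f$ arise in this way.

Write $X_i=(\tau_i,z_i)$, $\psi_f=\log\frac{1+\sqrt{f/P}}2$ and $a_f=\E e^{\psi_f(X_1)}$. The variable $Y_f=a_f^{-N}\exp\sum_{i=1}^N\psi_f(X_i)$ has mean one. Define $\bar Y_f$ in the same way from the trajectory marginals of $f$ and $P$, and put $W=\log\sum_f(Y_f+\bar Y_f)$. By Jensen's inequality, $\E W\le\log(2M)\le H_N-1$.

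From $\sqrt f\le\sqrt{p_\Theta}+\sqrt{f-p_\Theta}$ and Cauchy--Schwarz, we get $\sum\sqrt{Pf}\le1-h^2(P,p_\Theta)+2/N$. Hence $a_f\le1-h^2(P,p_\Theta)/2+1/N$, and
\[
\sum_{i=1}^N\psi_f(X_i)\le W+N\log a_f\le W+1-\frac N2h^2(P,p_\Theta).
\]
The AM--GM inequality gives $\log(p_\Theta/P)\le\log(f/P)\le4\psi_f$. Since also $\psi_f\ge-\log2$,
\[
\sum_{i\in S}\log\frac{p_\Theta(X_i)}{P(X_i)}\le4\sum_{i=1}^N\psi_f(X_i)+4(N-|S|)\log2 .
\]
As $4\log2<3$, the last two displays prove the first bound. The argument for the marginals is identical, using $\bar Y_f$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
A demonstration in $\Tau_k^+$ is within $2r_k$ of every member of $C_k\cap\Tau_k^+$. These members form a majority of $C_k$, so it is accepted. Conversely, let $i\in S_k$. Any two majorities of $C_k$ intersect, so $\phi(\tau_i)$ is within $2r_k$ of some point of $\phi(\Tau_k^+)$. Assumption~\ref{a:gap} then gives $\tau_i\in\Tau_k$, and the triangle inequality gives the bound $4r_k$.

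Suppose $n$ members of $C_k$ lie outside $\Tau_k^+$. Under Assumption~\ref{a:margin}, each member of $C_k\cap\Tau_k^+$ beats all $n$ of them, because the typical majority votes for it. A member outside $\Tau_k^+$ beats neither itself nor any member of $\Tau_k^+$, so it has at most $n-1$ wins. The winner therefore lies in $\Tau_k^+$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Define
\[
\mathcal F(u,\Theta)=\frac1N\sum_{i\in S}\sum_ku_{ik}\log\frac{p_\Theta(\tau_i,k)}{u_{ik}},\qquad
\Delta_t=\frac1N\sum_{i\in S}\KL\bigl(u_i^{(t)}\|u_i^{(t+1)}\bigr).
\]
By the definitions of the E-step and the M-step,
\[
\mathcal F(u^{(t)},\Theta^{(t)})+\Delta_t=\ell(\Theta^{(t)})=\mathcal F(u^{(t+1)},\Theta^{(t)})\le\mathcal F(u^{(t+1)},\Theta^{(t+1)}).
\]
Since $\mathcal F(u^{(0)},\Theta^{(0)})=F(\Theta^{(0)})$, we obtain $\ell(\Theta^{(t)})\ge F(\Theta^{(0)})+\sum_{t'\le t}\Delta_{t'}$. This proves the likelihood bound and shows that $\sum_t\Delta_t\le G$.

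The indices outside $S$ contribute at most $2\alpha$ to $\epsilon_t$. Those in $S$ contribute at most $\sqrt{2\Delta_t}$, by Pinsker's inequality and Cauchy--Schwarz. For $t=0$ they contribute $\frac2N\sum_{i\in S}(1-u^{(1)}_{ic_i})\le2\Delta_0$, since $1-x\le-\log x$.

For probability vectors $u,v$, let $\mathrm s(u,v)$ be the sine of the angle between the unit vectors $\sqrt u$ and $\sqrt v$. These angles lie in $[0,\pi/2]$ and obey the triangle inequality, so $\mathrm s$ obeys it too. By Jensen's inequality,
\[
\mathrm s(u,v)^2=1-\Bigl(\sum_k\sqrt{u_kv_k}\Bigr)^2\le-2\log\sum_k\sqrt{u_kv_k}\le\KL(u\|v).
\]
Thus $1-u^{(t)}_{ic_i}=\mathrm s(u_i^{(0)},u_i^{(t)})^2\le t\sum_{t'<t}\KL(u_i^{(t')}\|u_i^{(t'+1)})$. Summing over $i\in S$ gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
Write $Q_k^+=Q(\Tau_k^+)$, $\rho_k=\rho_k^{(0)}$ and $l_k=\min_{\tau\in\Tau_k^+}w_k^\top\phi(\tau)$. By Lemma~\ref{lem:filter}, Assumption~\ref{a:margin} applies to the direction $w_k$. So $\Tau_k^+$ contributes at least $Q_k^+e^{\lambda l_k}$ to $Z(\lambda w_k)$, and its complement contributes at most $\eta_kQ_k^+e^{\lambda l_k}$. Hence
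\begin{equation}\label{eq:mass}
p(\Tau_k^+\mid\lambda w_k)\ge1/(1+\eta_k).
\end{equation}

(a) Let $\tau_i\in\Tau_k^+$ and $j\ne k$. The function $w_k^\top\phi$ varies by at most $2r_k\norm{w_k}$ on $\Tau_k^+$. Also $w_j^\top\phi(\tau_i)\le l_j-d$, since $\tau_i\notin\Tau_j$. Therefore
\[
p(\tau_i\mid\lambda w_k)\ge\frac{q(\tau_i)e^{-2\lambda r_k\norm{w_k}}}{(1+\eta_k)Q_k^+},\qquad
p(\tau_i\mid\lambda w_j)\le\frac{q(\tau_i)e^{-\lambda d}}{Q_j^+}.
\]
It follows that $u^{(1)}_{ik}\ge\beta_\lambda/(\beta_\lambda+K-1)$. By Lemma~\ref{lem:filter} we have $c_i=k$, so this demonstration contributes at most $2(K-1)/(\beta_\lambda+K-1)$ to $N\epsilon_0$. Each of the $\alpha N$ atypical demonstrations contributes at most $2$.

(b) Let $i\in S_k$ and $\theta\in\Omega$. By Lemma~\ref{lem:filter}, $p(\tau_i\mid\theta)/q(\tau_i)$ is within a factor $e^{4Br_k}$ of $p(\tau\mid\theta)/q(\tau)$ for every $\tau\in\Tau_k^+$. Averaging over $\tau$ with weights $q(\tau)/Q_k^+$ gives
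\[
e^{-4Br_k}\frac{p(\Tau_k^+\mid\theta)}{Q_k^+}\le\frac{p(\tau_i\mid\theta)}{q(\tau_i)}\le e^{4Br_k}\frac{p(\Tau_k^+\mid\theta)}{Q_k^+}.
\]
Apply the upper bound to each component of an arbitrary $\Theta$. Apply the lower bound and \eqref{eq:mass} to $\lambda w_k$. For the prototype initialization this yields
\[
\ell(\Theta)-F(\Theta^{(0)})\le\frac{|S|}N\sum_k\rho_k\Bigl[8Br_k+\log(1+\eta_k)+\log\frac{\bar p_\Theta(\Tau_k^+)}{\rho_k}\Bigr].
\]
The sets $\Tau_k^+$ are disjoint, so $\sum_k\rho_k\log(\bar p_\Theta(\Tau_k^+)/\rho_k)\le\log\sum_k\bar p_\Theta(\Tau_k^+)\le0$. This proves the bound for the prototype initialization, and the MLE initialization has no larger gap.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
Let $\Theta^*$ consist of the weights $\rho^*_k$ and the minimizers $\theta_k^*$ in the definition of $\kappa$. Put
\[
x_i=\log\frac{\pi_{z_i}(\tau_i)}{p(\tau_i\mid\theta^*_{z_i})},\qquad
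V=\frac1N\sum_{i=1}^N\max(x_i,-1),\qquad
\xi=4\alpha+V+\frac{4(W+1)}N .
\]
We have $\E x_i=\kappa$ and $\E e^{-x_i}\le1$. Moreover $\max(x,-1)\le2x+e^{-x}-1$ for all real $x$, because $e^y\ge1+y$ and $e^y\ge2y$. So $\E V\le2\kappa$, which gives the bound on $\E\xi$. Lemma~\ref{lem:dev} with $\Theta^*$ and $S=[N]$ gives $-V\le-\frac1N\sum_ix_i\le4(W+1)/N$. Hence $\xi\ge4\alpha$.

Now fix a clustering that satisfies Assumption~\ref{a:maj}. By Lemma~\ref{lem:filter}, $c_i=z_i$ on $S$ and $|S|\ge(1-\alpha)N$. The supports are disjoint, so $P(\tau_i,z_i)=\bar P(\tau_i)$. Let $L=\frac1N\sum_{i\in S}\log\bar P(\tau_i)$. Since $\Theta^{(0)}$ maximizes $F$,
\[
F(\Theta^{(0)})\ge F(\Theta^*)=L-\frac1N\sum_{i\in S}x_i\ge L-V-\alpha .
\]
Combining this with Lemma~\ref{lem:dev}, we obtain for every $\Theta$
\begin{equation}\label{eq:master}
\ell(\Theta)+2h^2(\bar P,\bar p_\Theta)\le F(\Theta^{(0)})+\xi,\qquad
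F(\Theta)+2h^2(P,p_\Theta)\le F(\Theta^{(0)})+\xi .
\end{equation}
The first inequality and Lemma~\ref{lem:gap} give (a). The second, at $\Theta=\Theta^{(0)}$, gives (b).

For (c), let $\Theta=\Theta^{(t)}$. By Lemma~\ref{lem:gap}, $\ell(\Theta)\ge F(\Theta^{(0)})$, so \eqref{eq:master} gives $\sum_\tau(\sqrt{\bar P}-\sqrt{\bar p_\Theta})^2\le\xi$. The triangle inequality in $\ell^2(\Tau_k)$ gives $\sqrt{\bar p_\Theta(\Tau_k)}\ge\sqrt{\rho_k^*}-\sqrt\xi>\sqrt\omega$. Some component therefore puts mass more than $\omega$ on $\Tau_k$. By hypothesis, different $k$ require different components. After reordering, component $k$ serves $\Tau_k$, and $p(\Tau_k\mid\theta_j)\le\omega$ for all $j\ne k$.

Let $U=\bigcup_k\Tau_k$, and let $f(\tau)=p_\Theta(\tau,k)$ for $\tau\in\Tau_k$. Then $f\le\bar p_\Theta$ and $\sum_U(\sqrt{\bar p_\Theta}-\sqrt f)^2\le\sum_U(\bar p_\Theta-f)\le K\omega$. Since $\bar P$ vanishes outside $U$,
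\begin{align*}
2h^2(P,p_\Theta)&=\sum_U\bigl(\sqrt{\bar P}-\sqrt f\bigr)^2+1-\sum_Uf\\
&\le2\sum_U\bigl(\sqrt{\bar P}-\sqrt{\bar p_\Theta}\bigr)^2+2K\omega+\bar p_\Theta(\Tau\setminus U)+K\omega\le2\xi+3K\omega.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nosep}]
Put $\mu=2\kappa+4H_b/b$. Then $b\ge2$, $\delta_0\le1/b\le\mu$ and $1/b\le16\delta_0$. It suffices to prove a bound of order $\mu$.

Let $\Theta_j'$ be the fit to batch $j$ under the true labels. Apply the proof of Theorem~\ref{thm:stat} to this batch, with nothing discarded and with $0$ in place of $\alpha$. Separation was used there only to obtain correct labels. We get independent variables $\xi_j\ge0$ with $\E\xi_j\le\mu$, such that $\Theta_j'$ has gap at most $\xi_j$ on its batch and $h^2(P,p_{\Theta_j'})\le\xi_j/2$. Call $j$ \emph{good} if $\xi_j\le8\mu$. By the inequalities of Markov and Hoeffding, more than $3J/4$ batches are good, except with probability $e^{-J/32}$.

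Condition on a good batch $j$, and consider the losses $1-p_{\Theta_j'}(z_i\mid\tau_i)$. On the batch itself they sum to at most $8b\mu$, by Lemma~\ref{lem:gap}. For any $\Theta$, Cauchy--Schwarz gives
\[
1-h^2(P,p_\Theta)=\sum_k\sum_{\tau\in\Tau_k}\sqrt{\bar P(\tau)\,p_\Theta(k\mid\tau)\,\bar p_\Theta(\tau)}\le\sqrt{\E_P\,p_\Theta(z\mid\tau)} .
\]
So the losses outside the batch are independent $[0,1]$ variables with mean at most $2h^2(P,p_{\Theta_j'})\le8\mu$. The exponential of their sum has expectation at most $e^{8(e-1)N\mu}\le e^{14N\mu}$. Their sum thus exceeds $16N\mu$ with probability at most $e^{-2N\mu}\le e^{-2J}$. By a union bound, except with probability $Je^{-2J}\le e^{-J}$, every good $j$ has total loss at most $24N\mu$.

Neither exceptional event involves the clustering. Assume that neither occurs. At most $\delta_0N\le(J+1)/8\le J/4$ batches contain a wrong label. Hence more than half of the batches are good and have $\Theta_j=\Theta_j'$. Each of these has $e_j\le2\delta_0+48\mu\le50\mu$, and $s_j\le16\mu$ by the triangle inequality for $h$. The selected index therefore has $e_j+s_j\le66\mu$. The majority defining its $s_j$ contains one of these batches, so $h(P,p_{\Theta^{(0)}})\le\sqrt{66\mu}+2\sqrt\mu$.
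\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Let $p_k$ be the distribution fitted to $C_k$, and let $\rho_k=|C_k|/N$.

(a) Fix $w\in\phi(\Tau_j^+)$ and put $g(\tau)=\max_{\tau'}w^\top\phi(\tau')-w^\top\phi(\tau)$. By Assumption~\ref{a:margin}, the maximum is attained on $\Tau_j^+$. So $0\le g\le D$ everywhere, $g\le\sigma d$ on $\Tau_j^+$, and $g\ge d$ outside $\Tau_j$. As $g$ is affine in $\phi$, feature matching gives $\E_{p_j}g\le\sigma d+\delta D$. By Markov's inequality, $p_j(\Tau\setminus\Tau_j)\le s$.

For $\tau_i\in C_k$, put $y_i=-\log(\rho_kp_k(\tau_i))\ge0$. Comparing each MLE with $\theta=0$ shows that the average of the $y_i$ is at most $\log K+\Lambda$. If $\tau_i\in C_k\cap\Tau_k^+$, then $\sum_{j\ne k}\rho_jp_j(\tau_i)\le s$, and so
\[
1-u_{ik}^{(1)}\le\min\{1,se^{y_i}\}\le\frac{1+y_i}{\log(1/s)} .
\]
The last step is trivial if $1+y_i\ge\log(1/s)$. Otherwise it holds because $xe^{-x}$ decreases on $[1,\infty)$. At most $\delta N$ demonstrations remain, and each contributes at most $2$ to $N\epsilon_0$. Averaging proves (a).

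(b) Let $a_0=\min\{1/4,\ \log n/(2\log(6/r))\}$, and choose a rational $a\in[a_0/2,a_0]$. Take a one-step MDP with $q\equiv1$ and $n+4$ actions, all typical, with features
\[
\Tau_1:\ (1,0),\ (1,r),\text{ and $n$ copies of }(1,(1-2a)r);\qquad
\Tau_2:\ (-1,0),\ (-1+r,0).
\]
Every inner product in Assumption~\ref{a:margin} is at least $(1-r)(2-r)>1$. The assumption therefore holds with $d=1$ and $r_k=r/2$, and $\sigma=r\sqrt{1+r^2}$. Take two correct clusters of equal size. In $C_1$, a fraction $a$ is at $(1,0)$ and the rest is at $(1,r)$. All of $C_2$ is at $(-1+r,0)$. The additional hypotheses of \cite{limiirl} concern atypical and misclustered trajectories, so they hold vacuously.

The distribution $p_2$ lives on the face where the second coordinate is zero. There it is proportional to $e^{\theta x}$ at the first coordinates $x\in\{-1,-1+r,1\}$. Its mean $-1+r$ is below the uniform mean, so $\theta<0$ and $p_2(-1,0)\ge1/3$. Feature matching reads $(2-r)p_2(1,0)=r\,p_2(-1,0)$. Hence $p_2(1,0)\ge r/6$.

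The distribution $p_1$ lives on $\Tau_1$, where it is proportional to $e^{\theta y}$ at the points $(1,ry)$. The mean of $y$ is $1-a$, so
\[
a\,p_1(1,r)=a\,ne^{-2a\theta}p_1(1,r)+(1-a)\,p_1(1,0).
\]
This forces $ne^{-2a\theta}\le1$. Hence $p_1(1,0)\le e^{-\theta}\le n^{-1/(2a)}\le r/6$.

Every demonstration at $(1,0)$ thus has $u^{(1)}_{i1}\le1/2$ and contributes at least $1$ to $N\epsilon_0$. So $\epsilon_0\ge a/2\ge a_0/4$.

(c) After scaling, $d=A^2$ and $2r_k\norm{\Phi_k}\le2rA^2\le A^2/2$. The bounds in the proof of Theorem~\ref{thm:geo}(a) apply to $\Phi_k$ with $\lambda=1$, as $\Phi_k$ is an average of typical feature vectors. They give $u^{(1)}\to u^{(0)}$. The distributions fitted in an unconstrained M-step do not depend on the scale of the features. By continuity they converge to $p_1$ and $p_2$, and the weights converge to $1/2$. Hence $\limsup u^{(2)}_{i1}\le1/2$ for the demonstrations considered in (b), and $\liminf\epsilon_1\ge a/2$.
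\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
All instances are one-step MDPs with $q\equiv1$. We use $h^2\ge\mathrm{TV}^2/2$.

(a) Let $v_1,\dots,v_K$ be equally spaced unit vectors in the plane, so $1-v_k^\top v_{k'}\ge8/K^2$ for $k\ne k'$. Give action $(k,j)\in[K]\times[m-2]$ the features $(v_k,\mathbf e_j/K^2)$, where $\mathbf e_j$ is a standard basis vector. Let $\Tau_k=\Tau_k^+=\{k\}\times[m-2]$. Assumption~\ref{a:margin} holds with $d=7/K^2$ and $r_k=1/K^2$.

Given any $\pi_k$, let $\pi_k'$ be its mixture with weight $1/N$ on the uniform distribution over $\Tau_k$. Take $\theta_k=K^2(\log(KN)v_k,\ \log\pi_k')$. Then
\[
\KL(\pi_k\|p(\cdot\mid\theta_k))\le-\log(1-1/N)+K(KN)^{-8}\le3/N .
\]
So every positive distribution on the $K(m-2)$ actions is admissible, and the correct clustering is a function of the data. The minimax expected total variation error for a distribution on $n\ge2$ points, from $N\ge n$ samples, is at least a constant times $\sqrt{n/N}$ (see, e.g., \cite{hjw}). Restricting to positive distributions changes nothing, because the risk is continuous in the distribution. Jensen's inequality now gives (a).

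(b) Take three actions with features $(1,0)$, $(-1,0)$, $(0,1)$ and probabilities $(1-a)/2$, $(1-a)/2$, $a$. The first two are the typical trajectories of experts $1$ and $2$. The third is atypical. It belongs to expert $1$ in one instance and to expert $2$ in another, and is placed in $C_1$ in both. Assumption~\ref{a:margin} holds with $d=\gamma=1$ and $r_k=0$. Each expert lives on a face of the feature triangle, so $\kappa\le1/N$ for some $B=O(\log(N/a))$. The observations have the same law in the two instances, while the joint distributions are at Hellinger distance $\sqrt a$. By the triangle inequality, the risk is at least $a/4$ on one of them.

(c) Give expert $1$ two actions with feature $1$, and expert $2$ two actions with feature $-1$. Each expert uses its actions with probabilities $1/2\pm x$, where $x=\sqrt{a/5}$. For large $B$ we have $\kappa\le5x^2=a$. A MaxEnt ensemble gives equal probability to actions with equal features. So $\mathrm{TV}\ge x$ and $h^2\ge a/10$.
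\end{proof}

\end{document}
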